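\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem*{propA}{Proposition A}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}

\title{How much can a neural network condense?\\
The $N^{5/6}$ upper bound at every positive temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the Hopfield network with $N$ binary neurons and $\alpha N$ Gaussian patterns, in zero external field, and ask how much of an equilibrium configuration can lie along the leading eigenvectors of the synaptic matrix. Spherical spin glasses freeze by condensing on the first of them. We prove that in the network, at every positive load and every positive temperature, the mean squared projection on the $j$-th eigenvector is at most $C(N/j)^{5/6}$, for all $N$ and $j$. The same holds for the zero-field Sherrington--Kirkpatrick model with Gaussian couplings. For $j=1$ this is the upper half of the $N^{5/6}$ law predicted by Dasgupta and Sompolinsky in 1983; the matching lower bound is not proved here. The proof is an Imry--Ma argument at the edge of the spectrum, in which the kurtosis of an eigenvector plays the role of the random field.
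\end{abstract}

\section*{Introduction}

Associative memories store information in the couplings of a disordered spin system. When the number of patterns is proportional to the number of neurons, they also have a glassy phase \cite{hopfield,ags}. For the analogical network, which has binary neurons and Gaussian patterns, Barra, Genovese, Guerra and Tantari \cite{BGGT} proved that the annealed free energy is exact up to the line $\beta(1+\sqrt\alpha)=1$. They also wrote the replica symmetric free energy as a combination of those of the Sherrington--Kirkpatrick (SK) model and of a Gaussian spin glass \cite{gauss}, and asked how these two components compete at low temperature.

The thermodynamic limit is now well understood. The free energy has been determined for Gaussian patterns, together with replica symmetry breaking below the critical temperature \cite{CCM}, and for binary patterns \cite{ali}; see also \cite{BD}. Full replica symmetry breaking has been proved for the SK model \cite{lopatto}.

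The two components also differ in the way they freeze. Rotation invariant models, such as the Gaussian and the spherical spin glass, \emph{condense}. If $v_1$ is the top eigenvector of the couplings, then $(\sigma\cdot v_1)^2$ is of order $N$, and the free energy follows the top eigenvalue \cite{KTJ,BL,LS}. For Ising spins the same mode becomes unstable at the transition \cite{TAP}, and in the critical window the SK free energy does fluctuate like the spherical one \cite{DH,CLSX}. Sompolinsky \cite{somp} argued that there is nevertheless no macroscopic condensation in the glassy phase. Dasgupta and Sompolinsky \cite{DS} then predicted that the squared projection on $v_1$ is of order $N^{5/6}$.

We prove the upper bound in this prediction, for the network and for the SK model, in zero field and with Gaussian disorder. Let $v_j$ be the $j$-th eigenvector and let $\langle\cdot\rangle$ be the thermal and quenched average. At every positive load and positive temperature,
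\begin{equation}\label{intro}
\big\langle(\sigma\cdot v_j)^2\big\rangle\le C\,(N/j)^{5/6}\qquad(1\le j\le N),
\end{equation}
and $(\sigma\cdot v_1)^2$ exceeds $xN^{5/6}$ with probability at most $Ce^{-cx^6}$. The full statement is Theorem \ref{main}. To our knowledge no such bound was known for either model.

Near the edge the eigenvalues are spaced by $N^{-2/3}$, so for $j=1$ the bound concerns energies of order $N^{1/6}$. This scale is far below the resolution of a limiting free energy formula. It is the scale of the sample to sample fluctuations of the SK free energy, established recently in \cite{openai}. We do not use that result, nor any information on the Parisi measure.

The mechanism goes back to Imry and Ma \cite{IM} and to Aizenman and Wehr \cite{AW}. Let $m=\sigma\cdot v_1/\sqrt N$. The spectral gap favors $v_1$ over its neighbors by an energy $N^{1/3}m^2$. The empirical kurtosis of an eigenvector fluctuates by $N^{-1/2}$, and for binary neurons this is worth an energy $N^{1/2}m^4$. The second effect wins once $m^2\gg N^{-1/6}$. To make this rigorous we need the \emph{derivative} of the energy under a change of kurtosis. It can be obtained from free energy estimates with errors $O(\sqrt N)$, and that precision is exactly enough to reach $m^2\asymp N^{-1/6}$.

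Section 1 introduces the models and a translated version of the network. Section 2 computes its cubic response through the bipartite representation. Section 3 transfers the response to the eigenvectors and proves the main theorem. Section 4 lists what remains open, and an appendix proves an estimate on the edge of the spectrum.

\section{The models, definitions and first properties}

\subsection{The analogical network and the SK model}

Let $\xi=(\xi_i^\mu)$ be a $p\times N$ matrix of independent standard Gaussian variables, and let $\alpha=p/N$. For the network we set
\[
J=\xi^{T}\xi/N,\qquad \lambda_+=(1+\sqrt\alpha)^2 .
\]
For the SK model, $J$ is symmetric with independent centered Gaussian entries, of variance $1/N$ above the diagonal and $2/N$ on it, and $\lambda_+=2$. In both cases the Boltzmann state on $\{-1,1\}^N$ is
\[
\omega(\sigma)=Z^{-1}e^{\beta\sigma\cdot J\sigma/2}.
\]
It does not depend on the diagonal of $J$. We write $\E$ for the quenched average and $\langle\cdot\rangle$ for the quenched average of the replicated state.

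Throughout, $\alpha$ and $\beta$ lie in a fixed compact subset of $(0,\infty)$ and may depend on $N$. The constants $c,C$ depend only on this set and may change from line to line. A subscript marks any further dependence.

\subsection{The spectral observables}

We can write $J=O^T\Lambda O$, where $\Lambda=\mathrm{diag}(\lambda_1\ge\dots\ge\lambda_N)$ and $O$ is Haar distributed on $O(N)$ and independent of $\Lambda$. The eigenvectors $v_j$ are the rows of $O$. The fraction of a configuration carried by the first $k$ of them is
\[
Q_k(\sigma)=\frac1N\sum_{j\le k}(\sigma\cdot v_j)^2\in[0,1].
\]

The function $P(\Lambda)=\E_O\ln Z$ is convex and symmetric on $\R^N$. Its partial derivatives are therefore ordered like the eigenvalues. They are nonnegative and sum to $\beta N/2$. Hence, for ordered $\Lambda$,
\begin{equation}\label{mono}
\partial_jP(\Lambda)=\frac\beta2\,\E_O\,\omega\big((\sigma\cdot v_j)^2\big)\ \text{ is nonincreasing in $j$ and at most }\frac{\beta N}{2j}.
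\end{equation}

We show in the Appendix that, for a suitable constant $B$, the events
\[
\mathcal S_n=\Big\{\lambda_+-B(n/N)^{2/3}\le\lambda_n\le\lambda_1\le\lambda_++B(n/N)^{2/3},\ \ \lambda_N\ge-3\Big\}
\]
satisfy $\PP(\mathcal S_n^c)\le Ce^{-cn}$ for $1\le n\le N$. Put $\lambda_*=\lambda_++N^{-3/5}$. Since $\|J\|$ has bounded moments, it follows that
\begin{equation}\label{edge}
\E(\lambda_j-\lambda_+)^2\le C(j/N)^{4/3},\qquad \PP(\lambda_1\ge\lambda_*)\le Ce^{-cN^{1/10}}.
\end{equation}

\subsection{The translated network}

For a symmetric matrix $A$ we write $|x|_A^2=x\cdot Ax$. Let
\[
K=\beta(\lambda_*-J),\qquad F=\ln\sum_\sigma e^{-|\sigma|_K^2/2}=\ln Z-\beta\lambda_*N/2 .
\]
We use the function $f(x)=(6x-4x^3)e^{-x^2/2}$, applied to vectors coordinatewise. It satisfies $f(x)e^{-x^2/2}=\frac12(e^{-x^2})'''$. So, for a standard Gaussian $\gamma$ and a smooth $U$ whose derivatives grow at most polynomially,
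\begin{equation}\label{fid}
\E f(\gamma)U(\gamma)=-\tfrac12\,\E\, e^{-\gamma^2/2}U'''(\gamma).
\end{equation}

Let $g$ be a standard Gaussian vector in $\R^N$, independent of $J$. Take an integer $M$ with $1\le M\le N^{1/4}$, and numbers $q\in(0,1]$, $|\nu_0|\le3$, $|\eps|\le1$. Define the window $I=\{\nu\in N^{-1}\mathbb Z:|\nu-\nu_0|\le1/M\}$ and
\begin{equation}\label{defG}
G(\eps)=\ln\sum_{\nu\in I}\sum_\sigma\exp\Big(-\frac12\big|\sigma-\nu\sqrt q\,g-\eps f(g)\big|_K^2\Big).
\end{equation}

As functions of the underlying standard Gaussian variables, $F$ and $G(\eps)$ are $C\sqrt N$-Lipschitz on the convex set
\[
\mathcal E=\{\|J\|\le\lambda_++1,\ |g|^2\le2N\}.
\]
We have $\PP(\mathcal E^c)\le Ce^{-cN}$. All the log-partition functions in this paper have polynomially bounded second moments, so $\mathcal E^c$ and $\{\lambda_1\ge\lambda_*\}$ contribute $O(1)$ to their means. Gaussian concentration, applied to a Lipschitz extension, gives
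\begin{equation}\label{conc}
\PP\Big(|F-\E F|+|G(\eps)-\E G(\eps)|>C\sqrt{Nn}\Big)\le Ce^{-n},\qquad1\le n\le cN.
\end{equation}

\section{A description of the cubic response}

In this section we bound $\E G(\eps)-\E F$ up to an error $O(\sqrt N)$. The result is Theorem \ref{response}.

\subsection{Gaussian translations}

We start with $\eps=0$. On the event $\lambda_1<\lambda_*$,
\[
\min_{a\in\R}|\sigma-ag|_K^2=\sigma\cdot\Big(K-\frac{Kg\,g^TK}{g\cdot Kg}\Big)\sigma=:\beta\,\sigma\cdot(\lambda_*-J')\sigma .
\]
The matrix $J'-J$ is nonnegative of rank one, and $J'\le\lambda_*$. The eigenvalues $\Lambda'$ of $J'$ therefore satisfy $\lambda_j\le\lambda_j'\le\lambda_{j-1}$, with $\lambda_0=\lambda_*$. Moreover $OJ'O^T$ is a function of $(\Lambda,Og)$, and this pair is independent of $O$. By convexity and (\ref{mono}), the conditional mean of $G(0)-F-\ln|I|$ given $(\Lambda,Og)$ is at most
\[
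P(\Lambda')-P(\Lambda)\le\frac{\beta N}2\sum_{j=1}^N\frac{\lambda_{j-1}-\lambda_j}{j}
=\frac{\beta N}2\Big(\sum_{j=1}^N\frac{\lambda_*-\lambda_j}{j(j+1)}+\frac{\lambda_*-\lambda_N}{N+1}\Big).
\]
Using (\ref{edge}) and $|I|\le3N$, we obtain
\begin{equation}\label{schur}
\E G(0)\le\E F+CN^{2/5}.
\end{equation}

\subsection{The interpolation scheme}\label{scheme}

We now switch on $\eps$ one neuron at a time, as in Lindeberg's method \cite{chatterjee}. Here and in Section \ref{cavity} we treat the network. The changes needed for the SK model are given in Section \ref{sk}.

For $\eps_i\in\{0,\eps\}$ let $s_i=\sigma_i-\nu\sqrt q\,g_i-\eps_if(g_i)$. The bipartite representation used in \cite{BGGT} reads
\[
e^{-|s|_K^2/2}=\int d\pi(z)\exp\sum_i\Big(s_ih_i(z)-\frac{\beta\lambda_*}2s_i^2\Big),\qquad
h_i(z)=\sqrt{\frac\beta N}\sum_\mu\xi_i^\mu z_\mu ,
\]
where $\pi$ is the standard Gaussian measure on $\R^p$. The fields $h_i$ are independent, with covariance $R(z,z')=\beta z\cdot z'/N$. We write $R_{\ell\ell'}$ for its value on two replicas.

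Given $s$, the vector $z$ is Gaussian with identity covariance, and on $\mathcal E$ its mean has norm at most $C\sqrt N$. We restrict the integral to $R(z,z)\le r_0$. For a large constant $r_0$ this retains, on $\mathcal E$, at least half of each term. It therefore changes the mean log-partition function by $O(1)$.

Next we add the perturbation that enforces the Ghirlanda--Guerra identities \cite{GG,panchenko}, with an extra term for the self-overlap as in \cite{mourrat}. Put $x=z\sqrt{\beta/(r_0N)}$, so that $|x|\le1$, and
\[
H'(x)=t^2w_0|x|^2+t\sum_{k\ge1}2^{-k}w_kY_k(x),\qquad t^2=M\sqrt N\le N^{3/4}.
\]
The $Y_k$ are independent centered Gaussian fields with covariances $(x\cdot x')^k$. The parameters $w_k$ will be averaged independently and uniformly over $[1,2]$. By Jensen's inequality, adding $H'$ changes a mean log-partition function by $O(t^2)$.

Let $A_i$ be the mean log-partition function of the restricted and perturbed system, with $\eps_j=\eps$ for $j\le i$ and $\eps_j=0$ for $j>i$. Then
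\begin{equation}\label{tele}
\E G(\eps)-\E G(0)=\sum_{i=1}^N(A_i-A_{i-1})+O(t^2).
\end{equation}
Let $\omega_i$ be the state of this system with neuron $i$ removed, that is, with $s_i=0$. It is a measure on the other neurons, $z$ and $\nu$, and it is independent of $h_i$ and $g_i$. Define the cavity function
\[
\varphi_i(a,b)=\E\ln\omega_i\Big(\sum_{\sigma=\pm1}\exp\Big[(\sigma-\nu a-b)h_i-\frac{\beta\lambda_*}2(\sigma-\nu a-b)^2\Big]\Big).
\]
Then
\begin{equation}\label{step}
A_i-A_{i-1}=\E\big[\varphi_i(\sqrt q\,\gamma,\eps f(\gamma))-\varphi_i(\sqrt q\,\gamma,0)\big].
\end{equation}

The derivatives of $\varphi_i$ are averages of polynomials in $h_i,\sigma,\nu,a,b$ over replicas of the tilted state. Let $y$ be the $L^{2k}$ norm of $h_i$ under the averaged tilted state. Gaussian integration by parts and $|R|\le r_0$ give
\[
y^{2k}\le C_ky^{2k-2}+C(1+|a|+|b|)\,y^{2k-1},
\]
so $y\le C_k(1+|a|+|b|)$. Thus \emph{the derivatives of $\varphi_i$ of orders one to five are bounded by a fixed polynomial in $|a|+|b|$}, independent of $N$, $M$ and $w$. Taylor's formula in $b$ and (\ref{fid}) now yield
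\begin{equation}\label{Di}
A_i-A_{i-1}=\eps q^{3/2}D_i+O(\eps^2),\qquad
D_i=-\tfrac12\,\E\,e^{-\gamma^2/2}(\partial_a^3\partial_b\varphi_i)(\sqrt q\,\gamma,0),
\end{equation}
with $|D_i|\le C$.

Until the end of Section \ref{sk}, $\langle\cdot\rangle$ refers to $\omega_i$. Put $W_k=\partial H'/\partial w_k$ and
\[
\Delta_i=t^{-2}\sum_{k\ge0}2^{-k}\big\langle|W_k-\langle W_k\rangle|\big\rangle .
\]
The log-partition function of $\omega_i$ is convex in $w_k\in[0,3]$. The derivative of its mean is $O(t^2)$, and its variance is $O(N)$ by the Gaussian Poincar\'e inequality. We apply the usual convexity argument \cite[Section 3.2]{panchenko}. On average over $w_k$, it bounds the thermal fluctuation of $W_k$ by $Ct$, and the fluctuation of $\omega_i(W_k)$ by $C(t^2y+\sqrt N/y)$ for any $y\in(0,1]$. Taking $y=M^{-1/2}$ gives
\begin{equation}\label{Delta}
\E_w\Delta_i\le CM^{-1/2}.
\end{equation}

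\subsection{The control of the cavity function}\label{cavity}

\begin{lemma}\label{cav}
There are constants $0<c_1<C_1$ with the following property. Along any sequence of parameters $(N,M,\alpha,\beta,q,\nu_0,\eps,i,w)$ such that $M\to\infty$ and $\Delta_i\to0$,
\[
\dist\big(D_i,\ \nu_0^3\,[c_1,C_1]\big)\to0 .
\]
\end{lemma}

\begin{proof}
It is enough to consider subsequences along which $\alpha,\beta,q,\nu_0$ and the law of $(R_{\ell\ell'})$ converge. We keep the same letters for the limits; the limit of $q$ may be zero.

\emph{Step 1: the limit of $\varphi_i$.} The term $k=0$ of $\Delta_i$ shows that $R_{11}$ tends to a constant $r\le r_0$. Integration by parts in $Y_k$ then gives
\begin{equation}\label{GG}
n\langle\Psi R_{1,n+1}^k\rangle-\langle\Psi\rangle\langle R_{12}^k\rangle-\sum_{\ell=2}^n\langle\Psi R_{1\ell}^k\rangle\to0
\end{equation}
for all $n,k\ge1$ and all uniformly bounded functions $\Psi$ of $n$ replicas and of $g$.

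We use the following standard consequences of these identities \cite[Chapters 1--3]{panchenko}. In the limit $R_{12}\ge0$. The law of the array is determined by $\zeta(\tau)=\PP(R_{12}\le\tau)$ and is a limit of laws generated by Ruelle cascades. Finally, if $e^{U(y)}$ is a finite sum of exponentials of affine functions, then $\E\ln\omega_i(e^{U(h_i)})$ converges to $\Phi(0,0)$, where
\begin{equation}\label{pde}
\Phi_\tau+\tfrac12\big(\Phi_{yy}+\zeta(\tau)\Phi_y^2\big)=0,\qquad\Phi(r,y)=U(y).
\end{equation}

From now on $\Phi$ is the solution for $U=\ln2\cosh$, and $\chi(\tau)=\int_\tau^r\zeta$. By the moment bounds on $h_i$, replacing $\nu$ by $\nu_0$ changes $\varphi_i(a,b)$ by $o(1)$. With $b'=\nu_0a+b$, the relevant terminal condition is
\[
\ln2\cosh(y+\beta\lambda_+b')-b'y-\tfrac12\beta\lambda_+(1+b'^2).
\]
Substitution in (\ref{pde}) shows that the corresponding solution is
\[
\Phi\big(\tau,\,y+(\beta\lambda_+-\chi(\tau))b'\big)-b'y+\tfrac12\chi(\tau)b'^2-\tfrac12\beta\lambda_+(1+b'^2).
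\]
Therefore
\[
\varphi_i(a,b)\to\Phi(0,\kappa b')-\tfrac12\kappa b'^2-\tfrac12\beta\lambda_+,\qquad
\kappa=\beta\lambda_+-\chi(0),
\]
where $\chi(0)=\lim\langle R_{11}-R_{12}\rangle$. Since the fifth derivatives are polynomially bounded, the fourth derivatives converge too, and
\begin{equation}\label{d}
D_i\to\nu_0^3\,d,\qquad d=-\tfrac12\kappa^4\,\E\,e^{-\gamma^2/2}\Phi_{yyyy}(0,\kappa\sqrt q\,\gamma).
\end{equation}
The bound on $\partial_b^4\varphi_i$ gives $d\le C_1$. It remains to bound $d$ from below.

\emph{Step 2: $\kappa\ge c$.} Let $\mathcal H=\sum_js_jh_j$ and $S_{\ell\ell'}=s^\ell\cdot s^{\ell'}/N$. These overlaps are bounded by $C(1+|g|^2/N)$. Integration by parts gives
\begin{equation}\label{ibp}
\langle\mathcal H\rangle/N=\langle S_{11}R_{11}-S_{12}R_{12}\rangle .
\end{equation}
We have $S_{12}\le(S_{11}+S_{22})/2$, and $R_{12}$ is asymptotically nonnegative. Together with (\ref{GG}) for $n=k=1$, this gives
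\[
\langle S_{12}R_{12}\rangle\le\langle S_{11}R_{12}\rangle+o(1)=\langle S_{11}\rangle\langle R_{12}\rangle+o(1).
\]
Hence
\begin{equation}\label{low}
\langle\mathcal H\rangle/N\ge\chi(0)\langle S_{11}\rangle-o(1).
\end{equation}

Without the restriction and the perturbation, and given $s$, the variable $\mathcal H-\beta s\cdot Js$ is a centered Gaussian. Its variance is $\beta s\cdot Js$, which is at most $CN$ on $\mathcal E$. Restoring both modifications costs $O(t^2)$ in its mean log-Laplace transform. So Jensen's inequality gives $y\langle\mathcal H-\beta s\cdot Js\rangle\le C(Ny^2+t^2)$ for $0<y\le1$. With $y=t/\sqrt N$ we get
\begin{equation}\label{up}
\langle\mathcal H\rangle\le\beta\langle s\cdot Js\rangle+o(N).
\end{equation}

With probability tending to one, $\lambda_1\le\lambda_*$ and the lower half of the spectrum lies below $\lambda_+-c$. For fixed $s\neq0$, the vector $Os/|s|$ is uniform on the sphere. The probability that its last $\lfloor N/2\rfloor$ coordinates have squared norm less than a small absolute constant is at most $4^{-N}$. Given $g$, there are at most $3N2^N$ vectors $s$. So there is a constant $\delta>0$ such that, with probability tending to one, $s\cdot Js\le(\lambda_+-\delta)|s|^2$ for all of them.

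Also $\langle S_{11}\rangle\ge c$, because $|s_j|\ge1/2$ whenever $j\ne i$ and $|g_j|\le1/20$. Comparing (\ref{low}) and (\ref{up}), we find $\beta\delta\le\kappa\le\beta\lambda_+$.

\emph{Step 3: the third derivative of $\Phi$.} Its sign is known \cite{question}, but we need a quantitative bound. Let $\psi(y)=2\tanh y/\cosh^2y$. We claim that
\begin{equation}\label{third}
-\Phi_{yyy}(0,y)\ge e^{-7r}\psi(y),\qquad y\ge0 .
\end{equation}
By approximation we may assume that $\zeta$ is a step function. The bounded function $V=-\Phi_{yyy}$ solves
\[
V_\tau+\tfrac12V_{yy}+\zeta\Phi_yV_y+3\zeta\Phi_{yy}V=0,\qquad V(\tau,0)=0,\quad V(r,\cdot)=\psi .
\]
On $y\ge0$ both $\Phi_y$ and $\Phi_{yy}$ lie in $[0,1]$, and direct differentiation gives $\psi'\ge-3\psi$ and $\psi''\ge-8\psi$. So the operator above is nonnegative on $e^{-7(r-\tau)}\psi(y)$, which has the same boundary and terminal values as $V$. The maximum principle gives (\ref{third}).

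One integration by parts in (\ref{d}) now yields
\[
d\ge e^{-7r_0}\kappa^4\,\E\Big[\gamma^2e^{-\gamma^2/2}\,\frac{\psi(\kappa\sqrt q\,\gamma)}{\kappa\sqrt q\,\gamma}\Big],
\]
where the ratio equals $2$ if $q=0$. By Step 2, the right side is at least a constant $c_1>0$.
\end{proof}

\subsection{The SK model and the response formula}\label{sk}

For the SK model there is no $z$, and we make the following changes.

\emph{The fields.} We delete the diagonal of $J$. By Jensen's inequality this changes $\E G(\eps)$ by at most $CN^{-1}\sum_j\E(1+g_j^4)=O(1)$. We put $h_i=\beta\sum_{j\ne i}J_{ij}s_j$, so that the Hamiltonian is $\mathcal H/2-\beta\lambda_*|s|^2/2$. In the cavity system $h_i$ has covariance $R=\beta^2s\cdot s'/N$. This is bounded by a constant $r_0$ when $|g|^2\le2N$, and always by $C(1+N^{-1}\sum_{j\ne i}g_j^2)$. The bounds on the derivatives of $\varphi_i$ follow as before, after conditioning on $g$.

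\emph{The perturbation.} We let $x$ be the radial projection of $\beta s/\sqrt{r_0N}$ onto the unit ball. Setting $s_i=0$ changes every product $x\cdot x'$ by at most $C(1+g_i^2)/N$. By Gaussian interpolation, (\ref{step}) then holds with an extra error $O(t^2/N)$, which is absorbed in (\ref{tele}). The variance bound behind (\ref{Delta}) still holds, because $x$ is $CN^{-1/2}$-Lipschitz in $g$ and $\E\sup_{|x|\le1}|\nabla H'|^2\le Ct^2N$.

\emph{Step 2 of the lemma.} Identity (\ref{ibp}) holds up to $O(1/N)$. Inequality (\ref{up}) is immediate, since $\mathcal H$ and $\beta s\cdot Js$ differ only by the diagonal.

\medskip
We can now conclude for both models. Let $\eta>0$. By Lemma \ref{cav}, the distance from $D_i$ to $\nu_0^3[c_1,C_1]$ is at most $\eta/2$ whenever $M$ is large enough and $\Delta_i$ is small enough. That distance is always bounded. So by (\ref{Delta}) and Markov's inequality, its average over $w$ is at most $\eta$ for large $M$. Averaging (\ref{tele}) and (\ref{Di}) over $w$, and adding (\ref{schur}), we have proved the following.

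\begin{theorem}\label{response}
For every $\eta\in(0,1)$ there is an integer $M\ge1/\eta$ such that, for $N\ge M^4$, $q\in(0,1]$, $|\nu_0|\le3$ and $|\eps|\le1$,
\[
\E G(\eps)\le\E F+Nq^{3/2}\Big(\max_{d\in[c_1,C_1]}d\,\eps\nu_0^3+\eta|\eps|\Big)+CN\eps^2+CM\sqrt N .
\]
The constants $c_1,C_1,C$ do not depend on $\eta$.
\end{theorem}

\begin{remark}
The inequality $c_1>0$ is what separates the two components of \cite{BGGT}. For Gaussian neurons the cavity function would be quadratic, and the cubic response would vanish.
\end{remark}

\section{Extension to the edge of the spectrum}

In Sections \ref{eos} and \ref{push} we fix an integer $n\ge1$ and a number $q$ such that
\begin{equation}\label{scale}
T(n/N)^{1/6}\le q\le1,
\end{equation}
where the large constant $T$ is chosen last. With $\theta=\sqrt{n/N}$, this implies
\begin{equation}\label{theta}
N\ge T^6n,\qquad N^{-1/2}\le\theta\le(q/T)^3,\qquad Nq^3\ge T^3N\theta\ge T^3n .
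\end{equation}

\subsection{An equation of state for one mode}\label{eos}

Fix a unit vector $e\in\R^n\times\{0\}\subset\R^N$ and let $v=O^Te$. Multiplying $v$ by an independent $\chi_N$ variable, we obtain a standard Gaussian vector $g$ with $v=g/|g|$. This vector is \emph{not} independent of $J$.

Let $\Lambda^\flat$ be obtained from $\Lambda$ by raising $\lambda_2,\dots,\lambda_n$ to $\lambda_1$, and put
\[
\K=\beta O^T(\lambda_1-\Lambda^\flat)O,\qquad Z^\flat(E)=\sum_{\sigma\in E}e^{-|\sigma|_\K^2/2},\qquad Z_1=e^{-\beta\lambda_1N/2}Z .
\]
Then $\K v=0$. On $\mathcal S_n$ we have $\|\K\|\le C$, $\|\K-K\|\le C\theta$, and
\begin{equation}\label{flat}
Z_1\,\omega(\sigma)\le e^{-|\sigma|_\K^2/2}\le Z_1\,\omega(\sigma)\,e^{CN\theta^{4/3}Q_n(\sigma)} .
\end{equation}
We introduce
\[
m(\sigma)=\sigma\cdot v/\sqrt N,\qquad X(\sigma)=f(g)\cdot\K\sigma/N,
\]
and we call $\sigma$ \emph{$\eta$-regular} if $\dist(X,\,m^3[c_1,C_1])\le\eta q^{3/2}$.

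\begin{lemma}\label{regular}
Let $\eta\in(0,1)$, and let $T$ be large enough in terms of $\eta$. Then on $\mathcal S_n$, outside an event of probability at most $C_\eta e^{-n}$,
\[
Z^\flat\big(m^2\le4q,\ \sigma\text{ is not $\eta$-regular}\big)\le e^{-c_\eta Nq^3}Z_1 .
\]
\end{lemma}

\begin{proof}
We first construct $(O,g)$ in a way that produces a translated network. Let $O_0$ be Haar distributed and independent of $(\Lambda,g)$, and let $u=O_0^Te$. The reflection that exchanges $u$ and $v=g/|g|$ is
\[
U_0=1-\frac{(v-u)(v-u)^T}{1-u\cdot v}.
\]
Set $O=O_0U_0$. Given $(u,g)$, this matrix is uniform on $\{O^Te=v\}$. So $(\Lambda,O,g)$ has the required law, and $u$ is uniform on the sphere and independent of this triple.

The matrix $J_0=O_0^T\Lambda O_0$ has the law of $J$ and is independent of $g$. Let $\K_0$ and $K_0$ be the matrices built from it. Since $\K=U_0\K_0U_0$ and $\K_0u=0$, for all $y\in\R^N$ we have
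\begin{equation}\label{refl}
|y|_\K^2=\Big|\,y-\frac{y\cdot(v-u)}{1-u\cdot v}\,v\,\Big|_{\K_0}^2 .
\end{equation}

Let $\eta_1$ be a small constant multiple of $\eta$, and let $M$ be given by Theorem \ref{response} for $\eta_1$. For each $\sigma$ we have $\PP_u(|\sigma\cdot u|>\eta_1\sqrt{Nq})\le2e^{-\eta_1^2Nq/2}$. By Markov's inequality, (\ref{theta}) and (\ref{flat}), the following hold on $\mathcal S_n$ outside an event of probability $Ce^{-n}$:
\[
|u\cdot v|\le\eta_1,\qquad\big||g|/\sqrt N-1\big|\le\eta_1,
\]
\[
Z^\flat\big(|\sigma\cdot u|>\eta_1\sqrt{Nq}\big)\le e^{-\eta_1^2Nq/4+CN\theta}Z_1 .
\]
The last bound is of the required size.

It remains to consider an irregular $\sigma$ with $m^2\le4q$ and $|\sigma\cdot u|\le\eta_1\sqrt{Nq}$. For one of the two values $\eps=\pm\eta_1q^{3/2}$,
\[
\eps X\ge\max_{d\in[c_1,C_1]}d\,\eps m^3+\eta|\eps|q^{3/2}.
\]
Apply (\ref{refl}) to $y=\sigma-\eps f(g)$. The vector subtracted from $y$ is $\nu\sqrt q\,g$ for a number $\nu$ with $|\nu-m/\sqrt q|\le C\eta_1$. Rounding $\nu$ to $N^{-1}\mathbb Z$ and replacing $\K_0$ by $K_0$ changes the quadratic form by $O(N\theta)$. Therefore
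\[
-\tfrac12|\sigma|_\K^2\le-\tfrac12\big|\sigma-\nu\sqrt q\,g-\eps f(g)\big|_{K_0}^2-N\eps X+CN\eps^2+CN\theta .
\]
The rounded $\nu$ lies in a window with center $\nu_0\in M^{-1}\mathbb Z\cap[-3,3]$, and $|m-\nu_0\sqrt q|\le C\eta_1\sqrt q$.

The sign of $\eps$ and the window divide these configurations into at most $14M$ classes. For each class $E$, with $G$ built from $(J_0,g)$,
\[
\ln Z^\flat(E)\le G(\eps)-Nq^{3/2}\Big(\max_{d\in[c_1,C_1]}d\,\eps\nu_0^3+(\eta-C\eta_1)|\eps|\Big)+CN\eps^2+CN\theta .
\]
By (\ref{conc}), outside an event of probability $CMe^{-n}$, we have $G(\eps)\le\E G(\eps)+CN\theta$ for all classes, and $\ln Z_1\ge\E F-CN\theta$. Theorem \ref{response} then gives
\[
\ln\big(Z^\flat(E)/Z_1\big)\le-\eta_1(\eta-C\eta_1)Nq^3+CMN\theta .
\]
We choose $\eta_1$ so that $C\eta_1\le\eta/2$, then take $T$ large and sum over the classes.
\end{proof}

\subsection{The deformation of one mode}\label{push}

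Let $\rho\in(0,1)$, and set
\[
\rho'=\frac\rho4\sqrt{c_1/C_1},\qquad\eta=\min(c_1\rho^2/8,\,1/2),\qquad E_1=\{\sigma:\ Q_n\le q,\ m^2\ge\rho q\}.
\]
We shall show that, for $T$ large in terms of $\rho$,
\begin{equation}\label{onedir}
\E\big[\one_{\mathcal S_n}\,\omega(E_1)\big]\le C_\rho\,e^{-\rho'n/10}.
\end{equation}
The idea is that if $E_1$ has appreciable weight, a small deformation of $v$ makes the flattened system single out the direction $e$. By rotation invariance, this is unlikely.

\emph{The unlikely event.} Let $\mathcal B$ be the set of pairs $(\Lambda,O)$ such that
\[
Z^\flat(Q_n\le2q,\ m^2\ge\rho'q)>Z^\flat(Q_n\le2q,\ m^2<\rho'q).
\]
Multiplying $O$ on the left by an element of $O(n)$ preserves its law, the matrix $\K$ and the function $Q_n$, and rotates the first $n$ coordinates of $O\sigma$. On $\mathcal B$, the flattened state conditioned on $Q_n\le2q$ gives mass at least $1/2$ to $\{m^2/Q_n\ge\rho'/2\}$. Averaging over the rotation, with $y$ uniform on $S^{n-1}$, we get
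\begin{equation}\label{PB}
\PP(\mathcal B)\le2\,\PP(y_1^2\ge\rho'/2)\le4e^{-\rho'n/4}.
\end{equation}

\emph{The deformation and its cost.} Let $\vartheta=c_2\sqrt{\rho'}\,\theta$, where $c_2$ is a small constant, and put
\[
g'=g+\vartheta f(g),\qquad v'=g'/|g'|,\qquad O'=OU .
\]
Here $U$ is the rotation in the plane of $v$ and $v'$ that takes $v'$ to $v$. Given $g$, the matrix $O'$ is uniform on $\{O'^Te=v'\}$.

The law of one coordinate of $g'$ has a density with respect to the standard Gaussian. At the point $x+\vartheta f(x)$ it equals
\[
\frac{\exp(\vartheta xf(x)+\vartheta^2f(x)^2/2)}{1+\vartheta f'(x)}=1+O(\vartheta),
\]
uniformly in $x$. Its mean is one, so its second moment is $1+O(\vartheta^2)$. Thus the law of $(O',g')$ has a density with respect to that of $(O,g)$, with second moment at most $e^{CN\vartheta^2}$. By the Cauchy--Schwarz inequality and (\ref{PB}), for $c_2$ small enough,
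\begin{equation}\label{cost}
\PP\big((\Lambda,O')\in\mathcal B\big)\le2e^{CN\vartheta^2-\rho'n/8}\le2e^{-\rho'n/10}.
\end{equation}

\emph{The gain in energy.} We work on $\mathcal S_n$, and assume that $\frac12\le|g|/\sqrt N\le2$ and that the conclusion of Lemma \ref{regular} holds. These assumptions exclude an event of probability at most $C_\rho e^{-n}$. Primes denote quantities computed with $O'$.

Write $v'=v\cos\phi+v^\perp\sin\phi$, with $v^\perp$ a unit vector orthogonal to $v$. Then $|\phi|\le C\vartheta$. Modulo multiples of $v$,
\[
U\sigma\equiv\sigma-(\sigma\cdot v)\sin\phi\;v^\perp+(\cos\phi-1)(\sigma\cdot v^\perp)v^\perp,\qquad
\sin\phi\;v^\perp\equiv\frac{\vartheta f(g)}{|g'|}.
\]
Since $\K v=0$ and $N\vartheta^2\le n$, the logarithm of the weight of $\sigma$ increases by
\begin{equation}\label{gain}
\tfrac12|\sigma|_\K^2-\tfrac12|U\sigma|_\K^2=\frac{\sqrt N}{|g'|}\,N\vartheta\,m(\sigma)X(\sigma)+O(n).
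\end{equation}
This is $O(N\theta)$ for every $\sigma$. For $\eta$-regular $\sigma$, our choice of $\rho'$ and $\eta$ gives
\[
mX\ge\tfrac78c_1\rho^2q^2\ \text{ on }E_1,\qquad mX\le\tfrac38c_1\rho^2q^2\ \text{ if }m^2\le2\rho'q .
\]
The deformation changes $m$ and $\sqrt{Q_n}$ by at most $C\vartheta\le C\sqrt q/T^3$. So for $T$ large,
\begin{align*}
E_1\subset E_+&:=\{Q_n'\le2q,\ m'^2\ge\rho'q\},\\
E_-&:=\{Q_n'\le2q,\ m'^2<\rho'q\}\subset\{Q_n\le3q,\ m^2\le2\rho'q\}.
\end{align*}

Suppose that $\omega(E_1)\ge e^{-n}$, and let $\Gamma=c_1\rho^2q^2N\vartheta\sqrt N/|g'|$. We separate regular and irregular configurations and use (\ref{flat}), (\ref{gain}) and Lemma \ref{regular}. This gives
\begin{align*}
Z^{\flat\prime}(E_+)&\ge\big(e^{-n}-e^{-c_\eta Nq^3}\big)\,e^{7\Gamma/8-Cn}\,Z_1,\\
Z^{\flat\prime}(E_-)&\le\big(e^{3\Gamma/8+Cn+CN\theta^{4/3}q}+e^{CN\theta-c_\eta Nq^3}\big)\,Z_1 .
\end{align*}
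Now $\Gamma\ge c_\rho N\theta q^2$, whereas (\ref{theta}) gives
\[
n+N\theta^{4/3}q\le2N\theta q^2/T,\qquad n\le N\theta\le Nq^3/T^3 .
\]
For $T$ large we conclude that $Z^{\flat\prime}(E_+)>Z^{\flat\prime}(E_-)$, that is, $(\Lambda,O')\in\mathcal B$. By (\ref{cost}),
\[
\PP\big(\mathcal S_n\cap\{\omega(E_1)\ge e^{-n}\}\big)\le C_\rho e^{-n}+2e^{-\rho'n/10},
\]
and (\ref{onedir}) follows.

\subsection{The control of all the modes}

We now fix the constants. Take a large integer $L$ and choose $\rho$ so that $\rho'=30/L$. Then $\rho=O(1/L)$, so we can arrange that $4\rho\le L^{-1/6}$. After that we fix $T$ so that (\ref{onedir}) holds.

Let $n=Lk$, and let $q$ satisfy (\ref{scale}). The unit sphere of $\R^k$ has a $\frac12$-net with at most $5^k$ points. If $Q_k>4\rho q$, then $m^2\ge\rho q$ for some direction $e$ in this net. Summing (\ref{onedir}) over the net gives
\begin{equation}\label{onestep}
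\big\langle\one\{Q_{Lk}\le q,\ Q_k>L^{-1/6}q\}\big\rangle\le C\,5^ke^{-3k}+\PP(\mathcal S_n^c)\le Ce^{-ck}.
\end{equation}

Given $k\le N/T^6$, let $i_0$ be the largest integer with $T^6L^{i_0}k\le N$. For $0\le i\le i_0$ put $k_i=L^ik$ and $q_i=L^{(i-i_0)/6}$. Each pair $(k_i,q_i)$ satisfies (\ref{scale}), and $Q_{k_{i_0}}\le1=q_{i_0}$ holds trivially. So if $Q_k>q_0$, there is an $i<i_0$ with $Q_{k_{i+1}}\le q_{i+1}$ and $Q_{k_i}>q_i$.

By the maximality of $i_0$ we have $q_0\le C_0(k/N)^{1/6}$, where $C_0=TL^{1/6}$. Hence (\ref{onestep}) yields
\begin{equation}\label{final}
\big\langle\one\{Q_k>C_0(k/N)^{1/6}\}\big\rangle\le\sum_{i\ge0}Ce^{-cL^ik}\le Ce^{-ck}.
\end{equation}
For $k>N/T^6$ the event is empty, so (\ref{final}) holds for all $k$.

For $x\ge C_0$ we apply (\ref{final}) with $k'=\lfloor k(x/C_0)^6\rfloor$ in place of $k$, and use $Q_k\le Q_{k'}$. If $k'>N$, then $x(k/N)^{1/6}>1$ and there is nothing to prove. Integrating the resulting tail bounds the moments of $Q_k$. Finally, (\ref{mono}) gives $\langle(\sigma\cdot v_k)^2\rangle\le N\langle Q_k\rangle/k$. We have proved the main result.

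\begin{theorem}\label{main}
Consider the Hopfield network with Gaussian patterns, or the SK model with Gaussian couplings, in zero external field. Let $\beta$, and for the network $\alpha=p/N$, lie in a compact subset of $(0,\infty)$. There are constants $c,C>0$, depending only on this set, such that for all $N$, all $1\le k\le N$ and all $x\ge C$,
\[
\Big\langle\one\Big\{\sum_{j\le k}(\sigma\cdot v_j)^2>x\,N^{5/6}k^{1/6}\Big\}\Big\rangle\le Ce^{-ckx^6}.
\]
Moreover,
\[
\sum_{j\le k}\big\langle(\sigma\cdot v_j)^2\big\rangle\le CN^{5/6}k^{1/6},\qquad
\big\langle(\sigma\cdot v_k)^2\big\rangle\le C(N/k)^{5/6}.
\]
\end{theorem}

\begin{remark}
The constants are uniform across the critical line. By the Cauchy--Schwarz inequality, the first $k$ modes contribute at most $C(k/N)^{1/6}$, in mean absolute value, to the overlap of two replicas. So the first $o(N)$ modes cannot carry a finite part of the glassy order.
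\end{remark}

The theorem also limits the effect of the leading eigenvalues on the free energy. Let $Z^{[k]}$ be the partition function obtained by lowering $\lambda_1,\dots,\lambda_k$ to $\lambda_k$. Jensen's inequality gives
\[
0\le\ln Z-\ln Z^{[k]}\le\tfrac12\beta N(\lambda_1-\lambda_k)\,\omega(Q_k).
\]
The Cauchy--Schwarz inequality, (\ref{edge}) and $\langle Q_k^2\rangle\le C(k/N)^{1/3}$ then give the following.

\begin{corollary}\label{clip}
Under the assumptions of Theorem \ref{main}, for $1\le k\le N$,
\[
\E\big|\ln Z-\ln Z^{[k]}\big|\le CN^{1/6}k^{5/6}.
\]
\end{corollary}

\begin{remark}
In the spherical model at low temperature, the top eigenvalue moves $\ln Z$ on the scale $N^{1/3}$ \cite{BL}. With binary spins, closing the gaps among any fixed number of leading eigenvalues moves it by $O(N^{1/6})$. For the SK model with fixed $\beta>1$, this is the order of the standard deviation of $\ln Z$ \cite{openai}.
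\end{remark}

\section{Conclusions and Outlook}

The decomposition of \cite{BGGT} suggests a competition between a Gaussian component, which orders by condensation, and an SK component. Theorem \ref{main} limits the first mechanism at every size, positive load and positive temperature. The top mode holds a fraction $O(N^{-1/6})$ of a configuration, and the first $k$ modes a fraction $O((k/N)^{1/6})$. The cause is the cubic response of a binary neuron, which the bipartite representation lets us compute one site at a time.

The main open question is the matching lower bound at fixed temperature in the glassy phase, which would complete the prediction of \cite{DS}. Our constants are not controlled as $\beta\to\infty$, so ground states are not covered. Binary patterns are not covered either, since the proof uses the rotation invariance of the couplings.

\section*{Appendix.\\The Edge of the Spectrum}

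\begin{propA}
There are constants $B,C,c$ such that $\PP(\mathcal S_n^c)\le Ce^{-cn}$ for $1\le n\le N$.
\end{propA}

\begin{proof}
For both ensembles, Ledoux and Rider \cite{LR} prove that
\[
\PP\big(\lambda_1\ge\lambda_+(1+x)\big)\le Ce^{-cNx^{3/2}},\qquad0<x\le1 .
\]
This gives the bound on $\lambda_1$. The bound $\lambda_N\ge-3$ is trivial for the network and follows by symmetry for the SK model. Enlarging $B$, it remains to bound $\lambda_n$ from below for $n\le c_0N$, with $c_0$ small.

We use the tridiagonal models of \cite{DE}, with test vectors as in \cite{LR}. For the SK model, put $a=b=N$. The spectrum of $\sqrt NJ$ has the law of that of a tridiagonal matrix $\mathcal T$ with independent entries, $\mathcal N(0,2)$ on the diagonal and $\chi_{N-1},\chi_{N-2},\dots$ next to it. For the network, put $a=\max(p,N)$ and $b=\min(p,N)$. The nonzero singular values of $\xi$ have the law of the positive eigenvalues of a tridiagonal matrix $\mathcal T$ with zero diagonal and independent off-diagonal entries $\chi_a,\chi_{b-1},\chi_{a-1},\chi_{b-2},\dots$

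Let $\ell=\lceil(N/n)^{1/3}\rceil$. For $0\le j<n$, let $x^{(j)}$ be the unit vector proportional to $\sin(\pi(i-j\ell)/\ell)$ on $j\ell<i<(j+1)\ell$, and zero elsewhere. The supports are not adjacent, so these vectors are orthogonal both for the scalar product and for $\mathcal T$.

For each of them, the sum of $2x_ix_{i+1}$ over the even indices is at least $1-C\ell^{-2}$, and so is the sum over the odd indices. Since $\E\chi_k\ge\sqrt{k-1}$,
\[
\E\,x\cdot\mathcal Tx\ge(\sqrt a+\sqrt b)(1-C\ell^{-2})-\frac{Cn\ell}{\sqrt N}\ge\sqrt a+\sqrt b-C\sqrt N(n/N)^{2/3}.
\]
The form $x\cdot\mathcal Tx$ is a $C\ell^{-1/2}$-Lipschitz function of standard Gaussian variables. So it falls below its mean by more than $\sqrt N(n/N)^{2/3}$ with probability at most $e^{-cn}$. A union bound over $j$ and the min-max principle complete the proof.
\end{proof}

\end{document}
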